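\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SO}{\mathsf{SO(3)}}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\LARGE\bf Spacecraft Orbit Determination and Formation Control\\ using Line-of-Sight Observations in a Keplerian Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines when the lines of sight within a formation reveal its absolute orbits. The spacecraft coast without collision on Keplerian ellipses in a known field, and their inertial directions are observed along a connected graph for an arbitrarily short time. Unless all spacecraft have the same altitude history, three or more orbits are globally unique among elliptic orbits, and two are unique up to one symmetry. There are more than two solutions exactly when the graph is bipartite and the motions are rotated copies about a single axis. Observability of the linearization is also classified, and the sharp order of the error amplification is found for close formations near an eccentric orbit whose neighbors differ in altitude to first order. Under explicit nondegeneracy conditions, mutual body-frame observations give the orbits up to one orthogonal transformation, without stars. Finally, the serial camera network of Wu and Lee, with uniformly nondegenerate triangles, can locally exponentially stabilize the positions and attitudes of a coasting formation with no other sensor if and only if the orbits are not coplanar with a common altitude history.
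\end{abstract}

\section{Introduction}

A spacecraft formation must know the position and the attitude of each member, and cameras are among the cheapest sensors that it can carry. Line-of-sight (LOS) observations between spacecraft determine their relative attitudes~\cite{And}, and they can be fed back to control them~\cite{Lee}. Wu and Lee~\cite{WL} proposed simultaneous position and attitude control of a serial formation, with LOS-driven attitude loops. Their position loops still take positions and velocities from another source, such as GPS. Some outside information is unavoidable in their gravity-free model, where a common translation changes no LOS.

A central field removes that symmetry. Markley~\cite{Mar} and Psiaki~\cite{Psi} showed that the relative position vector, which includes the range, generally makes two orbits observable. Equal altitude histories already appear among their degenerate cases. Without range, linearized coasting relative motion has a scale ambiguity~\cite{WG}, which the nonlinear dynamics can remove locally when the observer's orbit is known~\cite{KLL}. For unknown orbits, Yim, Crassidis and Junkins~\cite{Yim} studied linear observability from inertial LOS, and Hu, Sharf and Chen~\cite{Hu} added a third spacecraft. Zhou, Qin, Macdonald and Qiao~\cite{Zhou} found eight special configurations in which observability fails. Simultaneous absolute and relative navigation from angles has since been demonstrated with flight data~\cite{Kru}.

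However, the analyses known to us test the rank of an observability matrix, numerically or for selected families of orbits. A rank test does not exclude a distant formation with the same measurements, and a list of degenerate examples does not show that there are no others.

This paper answers both questions for every collision-free formation of elliptic orbits and every connected graph, including circular, coplanar and resonant orbits (Propositions \ref{prop:global} and \ref{prop:regular}). Three further results follow. Near an eccentric orbit, and with first-order altitude differences, a pair at separation $\varepsilon$ amplifies errors by a factor of order $1/\varepsilon$, while the factor stays bounded for three or more spacecraft in general position (Proposition \ref{prop:close}). The stars can be dropped, up to an orthogonal transformation, if there are at least three mutual links, the orbits are eccentric with distinct altitude histories, and neighbors use different planes (Proposition \ref{prop:nostars}). Lastly, for nondegenerate triangles, we characterize the coasting formations that the cameras of~\cite{WL} can stabilize exponentially by themselves (Proposition \ref{prop:control}). That controller is local and centralized.

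The main tool is a theorem of Ax~\cite{Ax}, from which we deduce that the phases of different eccentric orbits can be treated as independent variables. We also use the classical complex branch points of Kepler's equation~\cite{Win} and standard observer theory.

\section{Problem Formulation}

\subsection{Dynamic Model}

Consider $n\geq2$ rigid spacecraft. The gravitational parameter is known and is normalized to one. With $r_i=\|x_i\|$,
\begin{gather*}
\ddot x_i=-x_i/r_i^3+R_if_i,\\
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad \dot R_i=R_i\hat\Omega_i .
\end{gather*}
Here $x_i\in\R^3$ is the position, $R_i\in\SO$ is the attitude, $J_i$ is the inertia matrix, and $\hat xy=x\times y$. The angular velocity $\Omega_i$, the thrust per unit mass $f_i$ and the moment $u_i$ are resolved in the body frame. Until Section \ref{sec:control}, $f_i=0$.

An \textit{orbit} means a coasting motion $x:\R\to\R^3$ with eccentricity $0\leq e<1$:
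\begin{gather}
x=a(\cos E-e)\,p+a\eta\sin E\,q,\nonumber\\
E-e\sin E=\nu t+M,\label{eq:kepler}
\end{gather}
where $p,q$ are orthonormal, $\eta=\sqrt{1-e^2}$ and $\nu=a^{-3/2}$. It is \textit{eccentric} if $e>0$. If $e=0$, we choose $p$ such that $M=0$. In terms of the \textit{phase} $w=\exp(\ii E)$,
\begin{gather}
x=vw+\bar vw^{-1}-e(v+\bar v),\quad v=\tfrac a2(p-\ii\eta q).\label{eq:laurent}
\end{gather}
Dot and cross products are extended bilinearly to $\C^3$, so $v\cdot v=a^2e^2/4$.

\begin{assump}\label{as:coll}
The formation $x=(x_1,\ldots,x_n)$ consists of orbits with $x_i(t)\neq x_j(t)$ for all $t\in\R$ and $i\neq j$.
\end{assump}

Orbits are \textit{isoradial} if their radii agree at all times. This means that they share $(a,e,M\bmod 2\pi)$. Since $\dot E=\nu a/r$ has mean $\nu$, it is also equivalent to sharing $w$, or sharing $\dot E$.

For an isoradial pair, $x_j=A_{ij}x_i$ with a unique constant $A_{ij}\in\SO$. Its unit axis $\ell_{ij}$, defined up to sign, is the \textit{axis} of the pair. By Assumption \ref{as:coll}, the axis is not in the plane of $x_i$. Hence $x_j-x_i$ traces a nondegenerate ellipse around the origin of $\ell_{ij}^\perp$, and the two orbit planes coincide exactly when $\ell_{ij}$ is normal to them. We write $H_\ell=I-2\ell\ell^T$.

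A formation is a \textit{ring} if $x_i=\exp(\theta_i\hat\ell)x_1$ for constants $\theta_i$ and one unit vector $\ell$. The ring is \textit{flat} if $\ell$ is normal to the plane of $x_1$. Thus the flat rings are the isoradial formations that lie in one fixed plane.

\subsection{Line-of-Sight Measurements}\label{sec:los}

Let $\G$ be a connected graph on $\{1,\ldots,n\}$. The inertial and body-frame LOS along an edge $ij$ are
\[
s_{ij}=\frac{x_j-x_i}{\|x_j-x_i\|},\qquad b_{ij}=R_i^Ts_{ij}.
\]
Except in Section \ref{sec:nostars}, the $s_{ij}$ are known on a compact interval $\T$ of positive length.

This is the case in the \textit{serial network} of~\cite{WL}, with $n\geq3$. Spacecraft 1 observes two stars with known nonparallel directions, which gives $R_1$. For each $i\geq2$, Spacecraft $i-1$ and $i$ observe each other and a third spacecraft $k(i)$. If this triangle is nondegenerate, one side and the normal are known in both body frames, which gives $R_{i-1}^TR_i$. So all $R_i$, and the $s_{ij}$ on all sides of these triangles, are smooth functions of the measurements.

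\subsection{Orbit Determination Problem}

A \textit{solution} is an $n$-tuple of orbits $y$ such that $y_j-y_i$ is a positive multiple of $x_j-x_i$ for each edge $ij$ and each $t\in\T$. It need not be close to $x$ or satisfy Assumption \ref{as:coll}.

A \textit{variation} of an orbit is a real solution of
\begin{equation}
\ddot\xi=-\xi/r^3+3(x\cdot\xi)x/r^5.\label{eq:jacobi}
\end{equation}
It is \textit{rotational} if $\xi=\omega\times x$ for a constant $\omega\in\R^3$. A \textit{flex} is an $n$-tuple of variations with
\[
(\xi_j-\xi_i)\times(x_j-x_i)=0
\]
on $\T$, and hence on $\R$ by analyticity, for every edge. The formation is \textit{regular} if its only flex is zero, that is, if its linearization is observable. We wish to describe the solutions and the flexes.

\section{Orbit Determination from Lines of Sight}

\subsection{Orbit Determination for Two Spacecraft}

\begin{prop}\label{prop:pair}
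Let $n=2$.
\begin{enumerate}
\item If the pair is not isoradial, the solutions are exactly $(x_1,x_2)$ and $(-x_2,-x_1)$.
\item If it is isoradial with axis $\ell$, each solution has the form
\begin{equation}
y=\big(H\exp(-\phi\hat\ell)x_1,\ H\exp(\phi\hat\ell)x_2\big)\label{eq:slide}
\end{equation}
with $\phi\in\R$ and $H\in\{I,H_\ell\}$. Conversely, (\ref{eq:slide}) gives $y_2-y_1=(\cos\phi-\gamma\sin\phi)(x_2-x_1)$, where the constant $\gamma$ depends only on $x$.
\item Two solutions with the same $y_1$ coincide, and no two solutions have opposite $y_1$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:pair}.
\end{proof}

\begin{prop}\label{prop:flex}
Let $n=2$.
\begin{enumerate}
\item If the pair is not isoradial, it is regular.
\item If it is isoradial with axis $\ell$ and different orbit planes, the flexes are the multiples of $(-\ell\times x_1,\,\ell\times x_2)$.
\item If it is isoradial with axis $\ell$ and a common plane, a flex is determined by $\xi_1$. Moreover, $(\omega\times x_1,\,(A_{12}H_\ell\omega)\times x_2)$ is a flex for every $\omega\in\R^3$.
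\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:flex}.
\end{proof}

\subsection{Orbit Determination for Multiple Spacecraft}

The following is the main result.

\begin{prop}\label{prop:global}
Let $\G$ be connected and let Assumption \ref{as:coll} hold.
\begin{enumerate}
\item If $n\geq3$ and the orbits are not all isoradial, then $x$ is the only solution.
\item If $x$ is a ring and $\G$ is bipartite, then $x$ lies on a nonconstant curve of solutions.
\item If $x$ is a ring with axis $\ell$ and $\G$ is not bipartite, then the solutions are $x$ and $H_\ell x$.
\item If $x$ is isoradial but not a ring, then there are at most two solutions. There is only one if $\G$ contains a triangle whose three orbits do not form a ring.
\end{enumerate}
\end{prop}

\begin{proof}
By Proposition \ref{prop:pair}(iii) and connectivity, two solutions that agree at one vertex are equal, and two solutions cannot be opposite at any vertex.

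(i) Choose a non-isoradial edge $ij$, labeled so that there is another edge $jk$. If $y_j\neq x_j$, then $y_j=-x_i$ is not isoradial with $x_j$. Proposition \ref{prop:pair}, applied to $jk$, then leaves only $y_j=-x_k$. This gives $x_i=x_k$, a contradiction. So $y_j=x_j$ and $y=x$.

(ii) Rotate the two vertex classes about $\ell$ by $\phi$ and $-\phi$. By Proposition \ref{prop:pair}(ii), this is a solution for small $\phi$.

(iii) By (\ref{eq:slide}), the component of $y_i$ in $\ell^\perp$ is that of $x_i$ turned by an angle $\phi_i$, and $\phi_i+\phi_j\equiv0\pmod{2\pi}$ on each edge. An odd cycle forces all $\phi_i\equiv0$ or all $\phi_i\equiv\pi$, and the latter reverses the LOS. The function $\ell\cdot y_i=\pm\ell\cdot x_1$ is the same at both ends of each edge. So $y$ is $x$ or $H_\ell x$, and both are solutions.

(iv) Some vertex $j$ lies on two edges with nonparallel axes $\ell,\ell'$. Since $H_\ell=-\exp(\pi\hat\ell)$, (\ref{eq:slide}) gives
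\[
y_j=\epsilon Bx_j=\epsilon'B'x_j,
\]
where $B,B'$ are rotations about $\ell,\ell'$, and $\epsilon,\epsilon'$ are the values of $\det H$ on the two edges. The rotation $B^{-1}B'$ acts on the plane of $x_j$ as $\epsilon\epsilon'$, so it is determined by this sign. It determines $B$ and $B'$ in turn, because only $I$ is a rotation about both axes.

If $\epsilon=\epsilon'$, then $B=I$ and $y_j=\pm x_j$, so $y=x$. If $\epsilon\neq\epsilon'$, then $y_j$ is determined up to sign, which allows at most one more solution. Finally, a triangle that is not a ring has three pairwise nonparallel axes. For $y\neq x$, the signs of its three edges would be pairwise different, which is impossible.
\end{proof}

\begin{prop}\label{prop:regular}
Let $\G$ be connected and let Assumption \ref{as:coll} hold.
\begin{enumerate}
\item If the orbits are not all isoradial, then $x$ is regular.
\item A flat ring is never regular.
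\item For any other isoradial formation, the flexes are exactly the tuples $\xi_i=\omega_i\times x_i$ such that $\omega_j=A_{ij}H_{\ell_{ij}}\omega_i$ on every edge, and $\omega_i\parallel\ell_{ij}$ on every edge that joins different planes. In particular, $x$ is regular if $\G$ contains a triangle whose orbits are not all in one plane.
\end{enumerate}
\end{prop}

\begin{proof}
In each case of Proposition \ref{prop:flex}, $\xi_i=0$ implies $\xi_j=0$. A non-isoradial edge therefore gives (i).

For (ii), take $\omega\neq0$ in the common plane. Then $\omega\times x_1$ is parallel to the axis, so it equals $(A_{1i}\omega)\times x_i$ for each $i$. This common variation is a nonzero periodic flex.

In (iii), some edge joins different planes, and any flex is rotational at its ends. Proposition \ref{prop:flex} propagates this along $\G$ and gives the stated conditions, and it also gives the converse. In the triangle, label the vertices so that $13$ and $23$ join different planes. Then $\omega_1=-\omega_3=\omega_2\parallel\ell_{13}$. If $12$ also joins different planes, then $\omega_2=-\omega_1$, so $\omega_1=0$. Otherwise $\ell_{12}\cdot\omega_2=-\ell_{12}\cdot\omega_1$ puts $\omega_1$ in the plane of $x_1$. That plane does not contain $\ell_{13}$, so again $\omega_1=0$.
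\end{proof}

A weaker conclusion holds for nonspherical bodies.

\begin{cor}
Replace $1/r$ by the potential $U$ of any stationary unit mass distribution inside a closed ball. For connected $\G$, the linearization is observable from the $s_{ij}$ at almost every initial state with positions outside the ball.
\end{cor}

\begin{proof}
Take a regular Keplerian formation, such as circular orbits with distinct radii. By analyticity, finitely many time derivatives of the $s_{ij}$ at $t=0$ have a nonzero $6n\times6n$ Jacobian minor with respect to the initial state. Rescaling length by $\Lambda$ and time by $\Lambda^{3/2}$ turns $U$ into $\Lambda U(\Lambda x)$. As $\Lambda\to\infty$, this tends to $1/r$ with all derivatives, locally uniformly for $x\neq0$. So the same minor for $U$ is nonzero at some state. It is analytic on the connected set of states with distinct positions outside the ball, so its zero set has measure zero.
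\end{proof}

\subsection{Accuracy for Close Formations}

Let $z\in\R^6$ be analytic local coordinates on the set of orbits, such as the initial state, and let $X(z)$ be the corresponding orbit. Consider the formation $z_i=z_0+\varepsilon\zeta_i$. Let $\sigma(\varepsilon)$ be the smallest singular value of the differential of $(z_i)\mapsto(s_{ij})$, with the $L^2(\T)$ norm on the LOS. Then $1/\sigma$ is the worst-case error amplification of linearized least squares. Assumption \ref{as:coll} is not needed here.

\begin{prop}\label{prop:close}
Let $X(z_0)$ be eccentric. Suppose that, for each edge, the variation $DX(z_0)[\zeta_j-\zeta_i]$ is not rotational and has no zero in $\T$. As $\varepsilon\to0^+$, we have $\sigma\asymp\varepsilon$ if $\G$ is bipartite and the points $\zeta_i\in\R^6$ are collinear. Otherwise $\sigma\asymp1$.
\end{prop}
\begin{proof}
See Appendix \ref{app:close}.
\end{proof}

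Here $\asymp$ denotes two-sided bounds with positive constants independent of $\varepsilon$. A pair always falls under the first case. A third spacecraft in general position therefore gains a full factor of $\varepsilon$, even on a chain.

\subsection{Orbit Determination without Stars}\label{sec:nostars}

Now suppose that only $b_{ij}$ and $b_{ji}$ are known for each edge. The attitudes are arbitrary unknown functions of time.

\begin{prop}\label{prop:nostars}
Let $\G$ be connected with at least three edges. Suppose that the orbits satisfy Assumption \ref{as:coll} and are eccentric, that no two are isoradial, and that adjacent orbits lie in different planes. If orbits $y_i$ and attitudes $R_i'$ give the same $b_{ij}$ on $\T$, then $y_i=Lx_i$ for one constant orthogonal matrix $L$.

If some spacecraft observes three linearly independent directions at some instant, then $\det L=1$. If $\det L=1$, then $R_i'=LR_i$ whenever Spacecraft $i$ observes two nonparallel directions.
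\end{prop}
\begin{proof}
See Appendix \ref{app:nostars}.
\end{proof}

A constant rotation of the whole system is never detectable. Up to that rotation and a possible mirror image, the $n-2$ angle histories along a chain with $n\geq4$ thus give all $n$ orbits, including their scale.

\section{Formation Control System}\label{sec:control}

Consider the serial network of Section \ref{sec:los}, with desired motion $(x^d,R^d)$.

\begin{assump}\label{as:ctrl}
Each $x_i^d$ is an orbit. The mutual distances and the areas of the triangles $(i-1,i,k(i))$ have a positive lower bound on $\R$. Each $R_i^d$ is smooth, with $\Omega_i^d$ and $\dot\Omega_i^d$ bounded.
\end{assump}

A \textit{LOS controller} is a finite-dimensional, time-varying dynamic feedback whose only inputs are the camera measurements. It is continuous, and continuously differentiable in its state and inputs. It \textit{stabilizes} the desired motion if this motion, together with some trajectory of the controller state, is a locally uniformly exponentially stable solution of the closed loop.

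\begin{prop}\label{prop:control}
Under Assumption \ref{as:ctrl}, a stabilizing LOS controller exists if and only if $x^d$ is not a flat ring.
\end{prop}

\begin{proof}
Suppose that a flat ring is stabilized. Differentiating the exponential bound with respect to the initial state shows that all solutions of the linearized closed loop decay. Take the periodic flex of Proposition \ref{prop:regular}(ii), with no variation of the attitudes or of the controller state. It changes no measurement to first order, so it solves the linearized closed loop. This is a contradiction.

Now suppose that $x^d$ is not a flat ring. If it is isoradial, some consecutive spacecraft use different planes, and they belong to a triangle of $\G$. Hence $x^d$ is regular by Proposition \ref{prop:regular}. Since $R_i$ is computed from the measurements, we may command inertial accelerations $\alpha_i$ through $f_i=R_i^T\alpha_i$. The error $\chi=(x-x^d,\dot x-\dot x^d)$ and the stacked LOS $s$ have the linearization
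\[
\dot\chi=\mathsf A(t)\chi+\mathsf B\alpha,\qquad s-s^d=\mathsf C(t)\chi,
\]
with bounded coefficients.

Let $\mathcal K$ be the closure of the set of time shifts of $x^d$. It is a compact set of formations that satisfy Assumption \ref{as:coll}. If all semi-major axes agree, $\mathcal K$ consists of time shifts of $x^d$. If they do not, no member of $\mathcal K$ is isoradial. In both cases every member is regular. By compactness, the observability Gramian on $[t,t+1]$ is positive definite uniformly in $t$. For bounded continuous coefficients, this provides a bounded continuous gain $K_o(t)$ that makes $\mathsf A-K_o\mathsf C$ uniformly exponentially stable~\cite[Ch.~15]{Rugh}. Let $K_c(t)$ cancel the gravity gradient and add unit position and velocity feedback. We use
\[
\dot{\tilde\chi}=\mathsf A\tilde\chi+\mathsf B\alpha+K_o(s-s^d-\mathsf C\tilde\chi),\qquad \alpha=K_c\tilde\chi .
\]

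For each attitude, write $R=R^d\exp\hat\theta$ and $u=J\dot\Omega^d+\Omega^d\times J\Omega^d+J\tau$. The linearization is $\ddot\theta=P_1(t)\theta+P_2(t)\dot\theta+\tau$, where $P_1,P_2$ are bounded and $\theta$ is measured. We use
\begin{align*}
\dot\vartheta_1&=\vartheta_2+2k(\theta-\vartheta_1),\\
\dot\vartheta_2&=P_1\vartheta_1+P_2\vartheta_2+\tau+k^2(\theta-\vartheta_1),\\
\tau&=-(P_1+I)\vartheta_1-(P_2+I)\vartheta_2 .
\end{align*}
In the variables $(k(\theta-\vartheta_1),\dot\theta-\vartheta_2)$, the estimation error is governed by $k$ times a fixed Hurwitz matrix plus a term bounded uniformly for $k\geq1$. It is uniformly exponentially stable for large $k$.

Each linearized loop is thus a cascade of uniformly exponentially stable systems with bounded coupling. The remainders are uniformly quadratic by Assumption \ref{as:ctrl}. Lyapunov's indirect method~\cite[Thm.~4.13]{Kha} completes the proof.
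\end{proof}

\section{Examples}

Spacecraft that follow each other on a circular orbit form a flat ring. A chain of inertial LOS leaves a continuum of solutions. A triangle makes the solution unique, but the linearization stays unobservable. On any eccentric ellipse, the same string is not isoradial, so it is regular, and it is unique for $n\geq3$.

A collision-free constellation of circular orbits with one radius is isoradial. On a connected graph, it is unique and regular as soon as one triangle has two members in one plane and the third in another.

In a cartwheel formation, three congruent, inclined, eccentric orbits have nodes and mean anomalies spaced by $2\pi/3$. If they do not collide, Proposition \ref{prop:nostars} applies. Any short record of the body-frame LOS along the triangle then gives all three orbits up to an orthogonal transformation.

\appendix

\subsection{Lemmas}

Ax's theorem~\cite{Ax} states the following. If $g_1,\ldots,g_N\in t\,\C[[t]]$ are linearly independent over $\mathbb Q$, with $N\geq1$, then the field generated by all $g_j$ and $\exp g_j$ has transcendence degree at least $N+1$ over $\C$.

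\begin{lem}\label{lem:ax}
Given finitely many orbits, let $w_1,\ldots,w_K$ be the distinct phases of the eccentric ones. Let $\gamma_1,\ldots,\gamma_l$ be a basis of the additive group generated by the mean motions of the circular ones. Then $t$, the $w_k$ and the $\exp(\ii\gamma_jt)$ are algebraically independent over $\C$.
\end{lem}

\begin{proof}
Let $g_1,\ldots,g_N$ be a basis of the free abelian group generated by the functions $\ii(E_k-E_k(0))$ and $\ii\gamma_jt$. Put $Z_j=\exp g_j$. Each $w_k$ is a constant times a Laurent monomial $Z^{\alpha_k}$. By (\ref{eq:kepler}), each $E_k$, and so each $g_j$, lies in $\C(t,Z)$. Ax's theorem then shows that $t,Z_1,\ldots,Z_N$ are algebraically independent.

Suppose that $\sum m_kE_k+\sum m_j'\gamma_jt$ is constant for some integers $m_k,m_j'$. By (\ref{eq:kepler}), so is
\[
\Big(\sum m_k\nu_k+\sum m_j'\gamma_j\Big)t+\sum m_ke_k\frac{w_k-w_k^{-1}}{2\ii}.
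\]
The exponents $\pm\alpha_k$ are nonzero and distinct, since the functions $\dot E_k$ are positive and distinct. Hence all $m_k$ vanish, and then all $m_j'$ vanish. The original generators therefore form a basis, and the first paragraph applies to them.
\end{proof}

Thus, in a rational identity among these functions that holds on $\T$, an eccentric phase is a free variable. We may compare its coefficients, substitute values for it, or let it tend to infinity.

For a finite sum of terms $c\exp(\ii\kappa t)$ with real $\kappa$, let $\deg$ be the largest frequency $\kappa$ that occurs, with $\deg0=-\infty$. Degrees add when a scalar sum multiplies a scalar or vector sum. A real sum of degree at most zero is constant.

\begin{lem}\label{lem:var}
Every variation grows at most linearly as $t\to\pm\infty$, and the following hold.
\begin{enumerate}
\item For $e>0$, a variation is a Laurent polynomial in $w$ plus $(aN/r)\,\partial_Ex$, where $N=t\,\delta\nu+\delta M+\delta e\sin E$. The radius has a simple zero at $w_*=(1+\eta)/e$. There, $x$ and $\partial_Ex$ are nonzero multiples of $\iota=p-\ii q$, and
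\[
N=N_*(t)=t\,\delta\nu+\delta M-\ii\eta\,\delta e/e.
\]
The variation is rotational if and only if $N_*$ is the zero polynomial.
\item For $e=0$, the variations are
\begin{equation}
\xi=\omega\times x+k(t\dot x-\tfrac23x)+2\,\mathrm{Re}[(\beta w^2-3\bar\beta)v],\label{eq:hill}
\end{equation}
with $\omega\in\R^3$, $k\in\R$ and $\beta\in\C$.
\end{enumerate}
\end{lem}

\begin{proof}
Varying (\ref{eq:kepler}) gives $(r/a)\,\delta E=N$, where $r=a(1-e\cos E)$. At $w_*$ we have $\cos E=1/e$ and $\sin E=-\ii\eta/e$. So $x=(a\eta^2/e)\iota$ and $\partial_Ex=(\ii a\eta/e)\iota$. As $\delta\nu,\delta M,\delta e$ are real, $N_*=0$ means that only $p,q$ vary. Substitution shows that (\ref{eq:hill}) gives six independent solutions of (\ref{eq:jacobi}). These are the Hill--Clohessy--Wiltshire solutions in the inertial frame. The growth bound is read off from the two formulas.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pair}}\label{app:pair}

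Let $d=x_2-x_1$ and $d'=y_2-y_1=\lambda d$, with $\lambda>0$ on $\T$. Apply Lemma \ref{lem:ax} to all four orbits.

\textit{Step 1: one of $x_1,x_2$ is eccentric.} Relabel so that $x_2$ is eccentric, with phase $w$. By (\ref{eq:laurent}),
\[
d=Vw+\bar Vw^{-1}+g,\qquad d'=V'w+\bar V'w^{-1}+g',
\]
where $V,V'$ are constant, and $g,g'$ are real and free of $w$. We have $V=v_2-v_1$ for an isoradial pair and $V=v_2$ otherwise. In both cases the real and imaginary parts of $V$ are independent, so no nonzero real vector is parallel to $V$.

The coefficients of $w^2$ and $w$ in $d\times d'=0$ give
\begin{equation}
V'=\alpha V,\qquad V\times(g'-\alpha g)=0,\label{eq:coef}
\end{equation}
for a constant $\alpha\in\C$. If $\alpha$ is real, then $g'=\alpha g$ and $d'=\alpha d$. In particular $\alpha\neq0$, so some $y_k$ has the phase $w$. Differentiating (\ref{eq:coef}) shows that $g'$ is constant if and only if $g$ is. That is, $y$ is isoradial if and only if $x$ is.

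If neither pair is isoradial, then $\pm V'$ is the vector $v$ of the single orbit $y_k$ with phase $w$. So $V'\cdot V'=V\cdot V\neq0$ and $\alpha=\pm1$. Since $\lambda>0$, we get $d'=d$ and $V'=V$. By (\ref{eq:laurent}), either $y_2=x_2$ or $y_1=-x_2$, which gives (i).

If both pairs are isoradial, then $g=-e(V+\bar V)$ and $g'=-e(V'+\bar V')$. So $g'-\alpha g=e(\alpha-\bar\alpha)\bar V$, and (\ref{eq:coef}) makes $\alpha$ real. Thus $\lambda$ is constant and all four orbits are isoradial.

\textit{Step 2: $x_1,x_2$ are circular.} As in Step 1, $d$ has a coefficient with independent real and imaginary parts, so it does not stay on a fixed line through the origin. An eccentric phase in $y$ would have a coefficient $V'\neq0$ in $d'$ with $d\times V'=0$. Hence $y_1,y_2$ are circular.

There is a real trigonometric sum $\rho$ with $\rho\cdot d=1$. If $a_1\neq a_2$, take
\begin{equation}
\rho=(x_1+x_2)/(a_2^2-a_1^2).\label{eq:rho}
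\end{equation}
Otherwise $d=P\cos\nu t+Q\sin\nu t$ with independent $P,Q$, and we replace $P,Q$ by the dual basis of their plane. The same construction gives $\rho'$ for $d'$. Then $\lambda=\rho\cdot d'$ and $1/\lambda=\rho'\cdot d$ are real trigonometric sums whose degrees add to zero. So $\lambda$ is constant.

Now compare frequencies in $d'=\lambda d$. If $a_1\neq a_2$, the orbit in $y$ with mean motion $\nu_2$ has radius $a_2$, and $y_2=\lambda x_2$ or $y_1=-\lambda x_2$. So $\lambda=1$, which gives (i). If $a_1=a_2$, all four orbits are isoradial.

\textit{Step 3: isoradial pairs.} We know that $\lambda$ is constant and that all four orbits solve the same linear equation $\ddot y=-y/r^3$. The two coordinates of $d\in\ell^\perp$ form a basis of its scalar solutions. So $m=x_1+x_2$ and $m'=y_1+y_2$ are fixed linear functions of $d$. Since $d$ takes every direction in $\ell^\perp$, homogeneous quadratic identities along $d$ hold on this whole plane. From $m\cdot d=m'\cdot d=0$, we obtain
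\begin{equation}
\begin{split}
m&=\gamma\,\ell\times d+(h\cdot d)\ell,\\
m'&=\gamma'\ell\times d+(h'\cdot d)\ell,
\end{split}\label{eq:sum}
\end{equation}
with constants $\gamma,\gamma'\in\R$ and $h,h'\in\ell^\perp$. Computing $4r^2$ from each pair gives
\[
(1+\gamma^2)\|d\|^2+(h\cdot d)^2=(\lambda^2+\gamma'^2)\|d\|^2+(h'\cdot d)^2 .
\]
Comparing the smallest eigenvalues gives $\lambda+\ii\gamma'=\exp(\ii\phi)(1+\ii\gamma)$ for some $\phi$. Then $h'=\pm h$.

Identify $\ell^\perp$ with $\C$, so that $\hat\ell$ acts as $\ii$. The components of $2x_1$ and $2x_2$ in this plane are $-(1-\ii\gamma)d$ and $(1+\ii\gamma)d$. Those of $2y_1$ and $2y_2$ are $-(\lambda-\ii\gamma')d$ and $(\lambda+\ii\gamma')d$. This is (\ref{eq:slide}), with $\lambda=\cos\phi-\gamma\sin\phi$. The same formulas give the converse, which shows (ii).

For an isoradial pair, $\|y_1+\lambda d\|=\|y_1\|$ gives $\lambda=-2y_1\cdot d/\|d\|^2$. So $y_1$ determines $y_2$, and changing the sign of $y_1$ would make $\lambda$ negative. For other pairs, (iii) follows from (i).

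\subsection{Proof of Proposition \ref{prop:flex}}\label{app:flex}

Write $d=x_2-x_1$ and $\xi_2-\xi_1=\lambda d$.

(i) First let $x_2$ be eccentric, with phase $w$. Then $x_1$ and $\xi_1$ are free of $w$. Multiply $(\xi_2-\xi_1)\times d=0$ by $r_2$ and set $w=w_*$. Lemmas \ref{lem:ax} and \ref{lem:var} give $N_*(t)\,\iota\times x_1=0$. No nonzero real vector is parallel to $\iota$, so $N_*=0$ and $\xi_2=\omega\times x_2$. The coefficient of $w^2$ now gives
\[
0=(\omega\times v_2)\times v_2=(\omega\cdot v_2)v_2-(v_2\cdot v_2)\omega .
\]
The real vector $\omega$ is thus parallel to $v_2$, so it is zero. The coefficient of $w$ then gives $\xi_1\times v_2=0$, so $\xi_1=0$.

Next let both orbits be circular, with $\nu_1<\nu_2$, and use (\ref{eq:hill}). By (\ref{eq:rho}), $\lambda=\lambda_0+t\lambda_1$ for real trigonometric sums $\lambda_0,\lambda_1$. The terms with a factor $t$ give $\lambda_1d=k_2\dot x_2-k_1\dot x_1$. So $\lambda_1$ is constant and equals $\ii\nu_jk_j$ for $j=1,2$. As it is real, $\lambda_1=k_1=k_2=0$.

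Take the dot product of $\xi_2-\xi_1=\lambda d$ with $v_2$. Since $v_2\cdot v_2=0$, we have $\deg(v_2\cdot x_2)=-\nu_2$. Also $\deg(v_2\cdot\xi_2)\leq0$, with strict inequality if $\beta_2=0$. There are two cases.
\begin{itemize}
\item If $v_1\cdot v_2\neq0$, then $\deg(v_2\cdot d)=\nu_1$ and $\deg(v_2\cdot\xi_1)\leq2\nu_1$.
\item If $v_1\cdot v_2=0$, then $v_1\parallel v_2$, since they are orthogonal null vectors in $\C^3$. So $\deg(v_2\cdot d)=-\nu_1$ and $\deg(v_2\cdot\xi_1)\leq0$.
\end{itemize}
In both cases the last bound is attained if $\beta_1\neq0$. Hence $\deg\lambda\leq\nu_1$, with equality if $\beta_2=0\neq\beta_1$.

It follows that $\deg(\lambda d)<2\nu_2$, so $\beta_2=0$. Then $\deg(\xi_2-\xi_1)\leq\max\{2\nu_1,\nu_2\}<\nu_1+\nu_2$, so $\deg\lambda<\nu_1$ and $\beta_1=0$. Now $\deg(\lambda d)\leq\nu_2$, so $\lambda$ is constant and $\omega_j\times v_j=\lambda v_j$. A real skew-symmetric matrix has no nonzero real eigenvalue. Hence $\lambda=0$ and $\xi_1=\xi_2=0$.

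(ii) Here $\ell\cdot\xi_1=\ell\cdot\xi_2$ and $\ell\cdot x_1=\ell\cdot x_2\not\equiv0$. The $\ell$-components of (\ref{eq:jacobi}) show that $x_1\cdot\xi_1$ and $x_2\cdot\xi_2$ are the same function $\psi$. Subtracting the two equations and using $\ddot d=-d/r^3$ gives
\[
\ddot\lambda d+2\dot\lambda\dot d=3\psi d/r^5 .
\]
Since $d\times\dot d\neq0$, $\lambda$ is constant and $\psi=0$.

Thus $m'=\xi_1+\xi_2$ solves $\ddot y=-y/r^3$ and is a linear function of $d$. With $m=x_1+x_2$, the relations $x_j\cdot\xi_j=0$ read $m'\cdot d=0$ and $m\cdot m'+\lambda\|d\|^2=0$. So $m'$ has the form (\ref{eq:sum}), with
\[
(\gamma\gamma'+\lambda)\|d\|^2+(h\cdot d)(h'\cdot d)=0,\qquad h\neq0 .
\]
Taking $d\perp h$ gives $\lambda=-\gamma\gamma'$, and then $h'=0$. The flexes therefore form a space of dimension at most one. Differentiating (\ref{eq:slide}) at $\phi=0$, $H=I$ gives the stated nonzero flex.

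(iii) Suppose that $\xi_1=0$. Then (\ref{eq:jacobi}) becomes
\begin{equation}
\ddot\lambda d+2\dot\lambda\dot d=3\lambda(x_2\cdot d)x_2/r^5 .\label{eq:planar}
\end{equation}
Both $d\times\dot d\neq0$ and $(d\times x_2)/r^2$ are constant. Taking the cross product with $d$ gives $\dot\lambda=c\lambda/r$ for a constant $c$. Since $\xi_2$ grows at most linearly in both time directions, $\lambda$ is constant. As $x_2\cdot d=\|d\|^2/2>0$, (\ref{eq:planar}) gives $\lambda=0$.

It remains to check the stated flexes. If $\omega\perp\ell$, the two variations are equal. If $\omega\parallel\ell$, they come from differentiating (\ref{eq:slide}). The general case follows by linearity.

\subsection{Proof of Proposition \ref{prop:close}}\label{app:close}

Derivatives of $X$ are taken at fixed $t$, and at $z_0$ unless indicated otherwise.

\begin{lem}\label{lem:jet}
Let $X(z_0)$ be eccentric, and let $\xi=DX[\zeta]$ be non-rotational. For $\zeta',m'\in\R^6$ and $\gamma\in\R$, put
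\[
W=DX[\zeta']+D^2X[\zeta,m']+\gamma D^3X[\zeta,\zeta,\zeta].
\]
If $W\times\xi=0$ on $\T$, then $\gamma=0$, $m'=0$ and $\zeta'\parallel\zeta$.
\end{lem}

\begin{proof}
Differentiation at fixed $t$ is differentiation at fixed $E$ plus $(aN/r)\partial_E$. So $W$ and $\xi$ are meromorphic in $E$, and $W\times\xi=0$ holds for complex $E$.

Choose $E_*(z)$ with $\exp(\ii E_*)=w_*$, and let $t_*(z)$ be the corresponding complex time. By (\ref{eq:kepler}), $\kappa(\zeta):=Dt_*[\zeta]=-N_*(t_*)/\nu$. The choices $E_*+2\pi k$ give infinitely many values of $t_*$. By Lemma \ref{lem:var}(i), $\kappa(\zeta)\neq0$ for all but at most one of them. Fix such a choice.

Since $\partial_Et$ has a simple zero at $E_*$, there is a local coordinate $u$, analytic in $(E,z)$, with $t-t_*(z)=u^2$. Write
\[
X=c_0(z)+c_1(z)u+c_2(z)u^2+\cdots .
\]
By Lemma \ref{lem:var}(i), $c_0$ and $c_1$ are nonzero multiples of the null vector $\iota$. As $X\cdot X=r^2$ has a zero of order exactly two, $\iota\cdot c_2\neq0$. As $c_0\cdot c_0=0$ for all $z$, we also have $\iota\cdot Dc_0=0$.

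In these coordinates, differentiation along $\zeta$ at fixed $t$ is $\partial_\zeta-\frac{\kappa(\zeta)}{2u}\partial_u$. Hence
\begin{equation}
\xi=-\frac{\kappa(\zeta)}{2u}c_1+O(1),\quad \iota\cdot\xi=-\kappa(\zeta)\,\iota\cdot c_2+O(u),\label{eq:pole}
\end{equation}
and the same formulas hold for every variation. The operator preserves parity in $u$, and it maps even holomorphic functions to even holomorphic functions. The odd parts of $D^2X[\zeta,m']$ and $D^3X[\zeta,\zeta,\zeta]$ begin with
\[
-\tfrac14\kappa(\zeta)\kappa(m')c_1u^{-3},\qquad -\tfrac38\kappa(\zeta)^3c_1u^{-5}.
\]

The odd part of $W\times\xi=0$ gives $W_{\rm odd}\times\xi_{\rm even}=O(u^{-1})$. By (\ref{eq:pole}), $\iota\cdot\xi_{\rm even}(0)\neq0$, so $\xi_{\rm even}(0)$ is not parallel to $c_1$. The coefficient of $u^{-5}$ gives $\gamma=0$, and that of $u^{-3}$ then gives $\kappa(m')=0$. This holds for infinitely many $t_*$, so $DX[m']=\omega\times X$ for some real $\omega$.

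Let $Z$ be the vector field with $DX(z)[Z(z)]=\omega\times X(z)$, so that $Z(z_0)=m'$. Differentiating this identity along $\zeta$ shows that $W=\omega\times\xi+DX[\tilde\zeta]$ for some $\tilde\zeta$. Write $W=\lambda\xi$. At $u=0$, $\xi$ has a simple pole and $W$ has at most a simple pole, so $\lambda$ is holomorphic there. Put $\mu=\lambda(0)-\kappa(\tilde\zeta)/\kappa(\zeta)$. Comparing residues gives $\omega\times\iota=\mu\iota$, and therefore $\iota\cdot(\omega\times\xi)=-\mu\,\iota\cdot\xi$. Evaluating $\iota\cdot W=\lambda\,\iota\cdot\xi$ at $u=0$ by (\ref{eq:pole}) now gives $-\mu=\mu$. So $\omega\times\iota=0$, which forces $\omega=0$ and $m'=0$.

Both $\xi$ and $\lambda\xi=DX[\zeta']$ now solve (\ref{eq:jacobi}), so $\ddot\lambda\xi+2\dot\lambda\dot\xi=0$. If $\lambda$ were not constant, $\xi$ would stay parallel to a fixed real vector. Its residue would do so too, contrary to (\ref{eq:pole}). Hence $\lambda$ is constant and $\zeta'=\lambda\zeta$.
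\end{proof}

For one edge, let $m=(z_i+z_j)/2$ and $\zeta=\zeta_j-\zeta_i$. The function
\begin{align*}
F(m,\zeta,\tau)&=\frac{X(m+\sqrt\tau\zeta/2)-X(m-\sqrt\tau\zeta/2)}{\sqrt\tau}\\
&=DX(m)[\zeta]+\tfrac{\tau}{24}D^3X(m)[\zeta,\zeta,\zeta]+\cdots
\end{align*}
is analytic at $\tau=0$, and $s_{ij}=F/\|F\|$ at $\tau=\varepsilon^2$. By Lemma \ref{lem:jet}, the differential of $F/\|F\|$ at $(z_0,\zeta,0)$ is injective on the subspace $\delta\zeta\perp\zeta$. On this finite-dimensional subspace it remains bounded above and below at nearby points.

Write $\delta z_j-\delta z_i=\alpha\zeta+h$ with $h\perp\zeta$. This corresponds to $\delta\zeta=h/\varepsilon$ and $\delta\tau=2\varepsilon\alpha$. Hence
\begin{equation}
\|\delta s_{ij}\|_{L^2}\asymp\|\delta z_i+\delta z_j\|+\|h\|/\varepsilon+\varepsilon|\alpha| .\label{eq:scale}
\end{equation}
Summing over the edges gives $\sigma\geq c\varepsilon$, and taking all $\delta z_i$ equal gives $\sigma\leq C$.

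If $\G$ is bipartite and the $\zeta_i$ lie on a line, assign opposite unit vectors along that line to the two vertex classes. Then (\ref{eq:scale}) gives $\sigma\leq C\varepsilon$. Conversely, suppose that $\sigma\to0$ along a sequence $\varepsilon\to0$. By (\ref{eq:scale}), a limit of minimizing unit vectors satisfies $\delta z_j=-\delta z_i\parallel\zeta_j-\zeta_i$ on every edge. By connectivity, all $\delta z_i$ equal $\pm\delta z_1\neq0$. So $\G$ is bipartite and the $\zeta_i$ are collinear.

\subsection{Proof of Proposition \ref{prop:nostars}}\label{app:nostars}

\textit{Step 1: one angle.} Consider two edges at one vertex, relabeled $01$ and $02$. We show that, after a possible exchange of $y_1$ and $y_2$, there is an orthogonal $L$ with $y_k=Lx_k$ for $k=0,1,2$.

Put $d_k=x_k-x_0$. The measurements give
\[
F=(b_{01}\cdot b_{02})^2=\frac{(d_1\cdot d_2)^2}{(d_1\cdot d_1)(d_2\cdot d_2)} .
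\]
By Lemma \ref{lem:ax}, $F$ equals the corresponding expression for $y$ as a rational function of the phases. As $w_0\to\infty$, $F\to1$. As $w_1\to\infty$,
\[
F\to F_1=(v_1\cdot s_{02})^2/(v_1\cdot v_1).
\]

A fixed vector orthogonal to $d_2$ at all times is orthogonal to $v_0,\bar v_0,v_2,\bar v_2$. It is zero, because the two planes differ. So neither $p_1\cdot d_2$ nor $q_1\cdot d_2$ vanishes identically, and $F_1$ is not real-valued. The same holds for the limit $w_2\to\infty$. Since $F$ is real-valued, it depends on $w_1$ and $w_2$. Since $F\not\equiv1$, it also depends on $w_0$.

Therefore $y_0,y_1,y_2$ have the phases $w_0,w_1,w_2$ in some order. Sending the phase of $y_0$ to infinity gives the limit $1$, so this phase is $w_0$. After a possible exchange, each $y_k$ is isoradial with $x_k$.

Rotate $y$ so that $y_1=x_1$, and mark its LOS by primes. Equality of the limits $F_1$ gives $v_1\cdot s_{02}'=\pm v_1\cdot s_{02}$. Thus the projections of these two unit vectors on the plane of $x_1$ agree up to sign, and so do their normal components. Both signs are constant by analyticity. After a further orthogonal transformation of $y$, we have $s_{02}'=s_{02}$ and $y_1=\pm x_1$. As the radii are matched, Proposition \ref{prop:pair}(i) gives $y_0=x_0$ and $y_2=x_2$.

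Suppose that $y_1=-x_1$. By Lemma \ref{lem:ax}, $(s_{01}\cdot d_2)^2=(s_{01}'\cdot d_2)^2$ holds with $E_0,E_1,E_2$ as independent real variables. Fix $E_0,E_1$ with $x_0$ outside the planes of $x_1$ and $x_2$. As $E_2$ varies, $d_2$ spans $\R^3$, so $s_{01}'=\pm s_{01}$. Then $x_1-x_0\parallel x_1+x_0$, so $x_0\parallel x_1$, a contradiction. Hence $y_1=x_1$.

\textit{Step 2: the whole graph.} By Step 1, $y_i$ is isoradial with $x_i$ at each vertex of degree at least two. So an exchange for the edges $ij,ik$ can occur only if $j$ and $k$ are both leaves. In that case $i$ has a third neighbor $l$, since $\G$ has at least three edges. The edges $ij,il$ show that $y_j$ has the radius of $x_j$ or $x_l$, and not that of $x_k$. So no exchange occurs.

The two orbits of an edge span $\R^3$, so they determine $L$. Adjacent edges have the same $L$, and connectivity gives one $L$ for all vertices. Finally, $R_i'b_{ij}=Ls_{ij}=LR_ib_{ij}$. Three independent $b_{ij}$ force $R_i'=LR_i$, and hence $\det L=1$. If $\det L=1$, two independent $b_{ij}$ suffice for $R_i'=LR_i$.

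\begin{thebibliography}{99}
\bibitem{And} M. Andrle, J. Crassidis, R. Linares, Y. Cheng, and B. Hyun, ``Deterministic relative attitude determination of three-vehicle formations,'' \emph{J. Guid. Control Dyn.}, vol. 32, no. 4, 2009.
\bibitem{Lee} T. Lee, ``Relative attitude control of two spacecraft on SO(3) using line-of-sight observations,'' in \emph{Proc. American Control Conference}, 2012.
\bibitem{WL} T.-H. Wu and T. Lee, ``Spacecraft position and attitude formation control using line-of-sight observations,'' arXiv:1403.5339, 2014.
\bibitem{Mar} F. L. Markley, ``Autonomous navigation using landmark and intersatellite data,'' in \emph{AIAA/AAS Astrodynamics Conference}, 1984.
\bibitem{Psi} M. L. Psiaki, ``Autonomous orbit determination for two spacecraft from relative position measurements,'' \emph{J. Guid. Control Dyn.}, vol. 22, no. 2, 1999.
\bibitem{WG} D. Woffinden and D. Geller, ``Observability criteria for angles-only navigation,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 45, no. 3, 2009.
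\bibitem{KLL} E. Kaufman, T. A. Lovell, and T. Lee, ``Nonlinear observability for relative orbit determination with angles-only measurements,'' \emph{J. Astronaut. Sci.}, vol. 63, 2016.
\bibitem{Yim} J. R. Yim, J. L. Crassidis, and J. L. Junkins, ``Autonomous orbit navigation of two spacecraft system using relative line of sight vector measurements,'' Paper AAS 04-257, 2004.
\bibitem{Hu} Y. Hu, I. Sharf, and L. Chen, ``Three-spacecraft autonomous orbit determination and observability analysis with inertial angles-only measurements,'' \emph{Acta Astronautica}, vol. 170, 2020.
\bibitem{Zhou} X. Zhou, T. Qin, M. Macdonald, and D. Qiao, ``Observability analysis of cooperative orbit determination using inertial inter-spacecraft angle measurements,'' \emph{Acta Astronautica}, vol. 210, pp. 289--302, 2023.
\bibitem{Kru} J. Kruger, S. D'Amico, and S. S. Hwang, ``Starling Formation-Flying Optical Experiment: Initial operations and flight results,'' arXiv:2406.06748, 2024.
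\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, pp. 252--268, 1971.
\bibitem{Win} A. Wintner, \emph{The Analytical Foundations of Celestial Mechanics}. Princeton University Press, 1941.
\bibitem{Rugh} W. J. Rugh, \emph{Linear System Theory}, 2nd ed. Prentice Hall, 1996.
\bibitem{Kha} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
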